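# A Short Proof of the Design-Based Central Limit Theorem for Local Average Treatment Effects in RCTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based inference for randomized controlled trials (RCTs) treats the assignment as the only source of randomness. In this setting, Schochet (2024) gave a central limit theorem for the covariate-adjusted estimator of the local average treatment effect (LATE). We give a short, self-contained proof of that theorem under its original hypotheses. One exact identity and one Cauchy–Schwarz bound handle both the numerator and the denominator of the estimator. The proof takes no limits of covariate coefficients or covariance matrices and quotes no finite-population limit theorem. It covers populations for which the estimator converges faster than $n^{-1/2}$, and it shows that the conditions on the covariates can be deleted.

## 1. Introduction

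Design-based methods study an RCT by holding the potential outcomes fixed and averaging over the random assignment. When some participants do not comply with their assignment, a standard target is the LATE, the mean effect among compliers (Imbens and Angrist, 1994; Angrist et al., 1996). It is usually estimated by the ratio of two covariate-adjusted intention-to-treat (ITT) estimates. Theorem 1 of Schochet (2024), the main result of that paper, states that this ratio is consistent and satisfies a central limit theorem (CLT) under complete randomization.

The customary proof of such a result begins with a law of large numbers for the sample cross-products. It inverts the limiting design matrix to find the limits of the regression coefficients, replaces the fitted coefficients by population ones, and then quotes a finite-population CLT.

This article avoids those steps. Once the covariates are partialled out, they enter only through a *nonrandom* projection matrix. The numerator and denominator of the estimator are then exactly quadratic in the assignment vector. Their quadratic parts can be bounded using only the rank of the projection and the covariance of the assignments. What remains is one scalar sum, whose normality we prove in a paragraph by Hájek's coupling.

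Besides the Cauchy–Schwarz and Markov inequalities and Slutsky's theorem, the proof quotes only the following textbook fact about independent variables.

*Lindeberg's CLT, bounded case.* For each $n$, let $\xi_1,\dots,\xi_n$ be independent with mean zero and $|\xi_i|\le \epsilon_n$, where the constants $\epsilon_n$ tend to $0$. If $\sum_i \mathrm{Var}(\xi_i)\to1$, then $\sum_i\xi_i\xrightarrow{d}N(0,1)$.

Section 2 reviews earlier proofs and credits the ideas we use. Section 3 sets up and states the theorem. Section 4 gives an extension, Section 5 examines the tail condition through an example, and Section 6 concludes. The complete proof of the theorem is Appendix A.

## 2. Related literature

The proof in Schochet (2024, Appendix A) obtains limits for the regression coefficients from a weak law of Scott and Wu (1981), and then invokes CLTs of Li and Ding (2017). Those CLTs concern fixed arrays, whereas the residuals to which they are applied, in equations (A.13)–(A.15) of that paper, contain fitted coefficients. Consistency of the coefficients makes the discrepancy $o_p(n^{-1/2})$. This suffices if the standard error has exact order $n^{-1/2}$, but the hypotheses also allow smaller standard errors (Section 5). Our bound is relative to the standard error, so it treats all cases at once.

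Other design-based analyses of the LATE include Zhong et al. (2023), Ren (2024), Aronow et al. (2024), and Kakehi (2026). They treat the unadjusted estimator and adjustments fitted separately by arm, as in Lin (2013). The estimator here uses the pooled regression studied by Freedman (2008). The assumptions also differ. For example, Kakehi (2026) requires a positive limiting variance and a nonsingular limiting covariance matrix for the covariates, while Aronow et al. (2024) impose fourth-moment, correlation, and eigenvalue bounds. The estimating-equation theories of Kakehi et al. (2026) and Gao and Ding (2026) cover instrumental variables regression, but with independent assignments.

Our ingredients are classical. Partialling out is due to Frisch and Waugh (1933) and Lovell (1963). Passing to the outcome $Y-\tau D$ goes back to Anderson and Rubin (1949) and is used by Imbens and Rosenbaum (2005), Li and Ding (2017), and Schochet (2024). Lemma 2 below is a case of the CLT of Erdős and Rényi (1959) and Hájek (1960), and the coupling that proves it is Hájek's.

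Closest to our Lemma 1 are the hat-matrix expansions of ITT estimators with many covariates in Lei and Ding (2021), Chiang et al. (2023), and Lu et al. (2023). Zhong et al. (2023) also bound a covariate adjustment by Cauchy–Schwarz, in a proof of consistency. Our contribution is to observe that, for the pooled LATE ratio, one exact expansion and a first-moment bound on its remainder yield the theorem under precisely its stated tail condition.

## 3. Design-based framework for LATE estimation

Of $n$ individuals, $n^1=np\ge1$ are assigned to treatment ($T_i=1$) and $n^0=nq\ge1$ to control ($T_i=0$), where $q=1-p$. We number the conditions as in Schochet (2024).

*(C1): SUTVA.* Person $i$ has fixed receipt indicators $D_i(t)\in\{0,1\}$ and fixed outcomes $Y_i(t,d)$, which depend only on that person's assignment $t$ and receipt $d$.

*(C2): Complete randomization.* The treatment group is a uniformly random subset of size $n^1$.

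Write $Y_i(t)=Y_i(t,D_i(t))$. We observe $y_i=Y_i(T_i)$ and $d_i=D_i(T_i)$. Bold symbols such as $\mathbf y$ and $\mathbf Y(t)$ denote the corresponding $n\times1$ vectors. We write $\bar Y(t)$ for the population mean and $\tilde{\mathbf Y}(t)=\mathbf Y(t)-\bar Y(t)\mathbf 1$, and likewise for $D$.

### 3.1. Estimands and identification

The ITT effects on outcome and receipt are $\tau_{ITT}=\bar Y(1)-\bar Y(0)$ and $\pi=\bar D(1)-\bar D(0)$. A complier is a person with $D_i(1)=1$ and $D_i(0)=0$.

*(C3): Monotonicity.* $D_i(1)\ge D_i(0)$ for all $i$.

*(C4): Exclusion restriction.* $Y_i(1,d)=Y_i(0,d)$ for all $i$ and $d$.

*(C5): Presence of compliers.* The complier share lies strictly between 0 and 1.

A noncomplier has $D_i(1)=D_i(0)$ by (C3), and hence $Y_i(1)=Y_i(0)$ by (C4). So $\pi$ is the complier share, and the LATE is

$$\tau=\tau_{ITT}/\pi. \tag{1}$$

Schochet denotes $\tau$ and $\pi$ by $\tau_{10}$ and $\pi_{ITT}$.

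### 3.2. Estimators

Let $\mathbf w=\mathbf T-p\mathbf 1$, and let $\mathbf X=(\tilde x_{iv})$ be a fixed $n\times V$ matrix of centered baseline covariates. The case $V=0$ is allowed. Let $\hat\tau_{ITT}$ and $\hat\pi$ be the coefficients on $\mathbf w$ in the ordinary least squares (OLS) regressions of $\mathbf y$ and $\mathbf d$ on $(\mathbf 1,\mathbf w,\mathbf X)$. The LATE estimator is

$$\hat\tau=\hat\tau_{ITT}/\hat\pi. \tag{2}$$

It may be given any value when this ratio is undefined. The proof shows that this event has probability tending to zero.

### 3.3. Asymptotic results

Consider a sequence of populations with $n\to\infty$ and $V$ fixed, with the index $n$ suppressed. Let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbf X$, so that $\mathbf H\mathbf 1=\mathbf 0$. The population coefficients $\boldsymbol\beta$ and $\boldsymbol\gamma$ satisfy

$$\mathbf X\boldsymbol\beta=\mathbf H[p\mathbf Y(1)+q\mathbf Y(0)],\qquad \mathbf X\boldsymbol\gamma=\mathbf H[p\mathbf D(1)+q\mathbf D(0)].$$

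Define the residuals

$$\mathbf R(t)=\frac1\pi\Big[\tilde{\mathbf Y}(t)-\mathbf X\boldsymbol\beta-\tau\big(\tilde{\mathbf D}(t)-\mathbf X\boldsymbol\gamma\big)\Big]. \tag{3}$$

By construction,

$$\mathbf 1'\mathbf R(t)=0,\qquad \mathbf H[p\mathbf R(1)+q\mathbf R(0)]=\mathbf 0. \tag{4}$$

By the first of these equations, the difference in residual means between the two groups is

$$\bar Q=\frac1{n^1}\sum_{i:T_i=1}R_i(1)-\frac1{n^0}\sum_{i:T_i=0}R_i(0)=\mathbf a'\mathbf w,\qquad \mathbf a=\frac{\mathbf R(1)}{n^1}+\frac{\mathbf R(0)}{n^0}. \tag{5}$$

With $S_R^2(t)=\|\mathbf R(t)\|^2/(n-1)$, its variance is given by Neyman's formula, which we rederive in Appendix A.1:

$$\sigma^2=\mathrm{Var}(\bar Q)=\frac{S_R^2(1)}{n^1}+\frac{S_R^2(0)}{n^0}-\frac{\|\mathbf R(1)-\mathbf R(0)\|^2}{n(n-1)}. \tag{6}$$

The theorem divides by $\sigma$, so it presupposes $\sigma>0$.

**Theorem 1** (Schochet, 2024). Suppose that (C1)–(C5) hold and that, for $t\in\{1,0\}$:

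*(C6)* $\max_i R_i^2(t)\big/\big[(n^t)^2\sigma^2\big]\to0$.

*(C7)* $p$ has a limit in $(0,1)$.

*(C8)* $\pi$ has a limit in $(0,1)$, and the shares of always-takers and never-takers also converge.

*(C9)* $\max_i\tilde x_{iv}^2\big/\big[\min(n^1,n^0)S_{x,v}^2\big]\to0$ for each $v$, where $S_{x,v}^2=\sum_i\tilde x_{iv}^2/[(n-1)\pi^2]$.

*(C10)* The following converge to finite limits: $S_R^2(t)$, $\mathbf R(1)'\mathbf R(0)/(n-1)$, $\|\tilde{\mathbf Y}(t)\|^2/[(n-1)\pi^2]$, $S_{x,v}^2$, $\mathbf X'\mathbf X/n$, and $\mathbf X'\mathbf Y(t)/n$.

Then

$$\hat\tau-\tau\xrightarrow{p}0\qquad\text{and}\qquad \frac{\hat\tau-\tau}{\sigma}\xrightarrow{d}N(0,1).$$

*Remark 1.* Condition (C6) is equivalent to $\eta\to0$, where

$$\eta=\frac1\sigma\left(\frac{\max_i|R_i(1)|}{n^1}+\frac{\max_i|R_i(0)|}{n^0}\right). \tag{7}$$

This one number controls both parts of the numerator. Each coefficient of the linear statistic $\bar Q/\sigma$ is at most $\eta$ in absolute value. The standardized error from fitting the covariates has mean absolute value at most $V\eta$.

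*Remark 2.* The proof never uses (C9). From (C10) it uses only the boundedness of $S_R^2(t)$, and only for consistency. In particular, the limit of $\mathbf X'\mathbf X/n$ may be singular.

## 4. Extension to many covariates, unbalanced designs, and few compliers

The bounds in Appendix A hold for every $n$, so they give more than Theorem 1.

**Corollary 1.** Assume (C1)–(C5) and $\sigma>0$, and let $V$, $p$, and $\pi$ vary with $n$. If

$$(V+1)\,\eta\to0\qquad\text{and}\qquad npq\,\pi^2\to\infty,$$

then $(\hat\tau-\tau)/\sigma\xrightarrow{d}N(0,1)$.

The proof is in Appendix B. For fixed $V$, the single condition $npq\,\pi^2\to\infty$ thus replaces (C7)–(C10) in the CLT. If (C7) and (C8) hold, the residuals are bounded, and $n\sigma^2$ is bounded away from zero, then any $V=o(\sqrt n)$ covariates are allowed, whatever their leverages.

## 5. An example on the role of the tail condition

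Let $n$ be a multiple of 8 and let $p=1/2$. Half of the population are compliers, a quarter are always-takers, and a quarter are never-takers. Among compliers, let $(x_i,z_i)$ take each of the four values $(\pm1,\pm1)$ equally often. For everyone else, set $x_i=z_i=0$. Use $x_i$ as the only covariate, and let

$$Y_i(1)=\varepsilon z_i+x_i,\qquad Y_i(0)=\varepsilon z_i-x_i. \tag{8}$$

**Proposition 1.** (i) If $\varepsilon=n^{-1/4}$, then (C1)–(C10) hold and $n\sigma^2\to0$.

(ii) If $\varepsilon=n^{-1/2}$, then all conditions except (C6) hold, $\eta$ is bounded, and $\bar Q/\sigma\xrightarrow{d}N(0,1)$. However, $(\hat\tau-\tau)/\sigma\xrightarrow{d}G_1-G_2G_3$, where the $G_j$ are independent standard normal variables.

The proof is in Appendix C. Part (i) shows that a remainder estimate of $o_p(n^{-1/2})$ is not enough to prove Theorem 1 in full. In part (ii) the limit has variance 2. So (C6) cannot be relaxed to boundedness, even when $\bar Q$ is known to be asymptotically normal.

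## 6. Conclusions

The design-based CLT for the covariate-adjusted LATE estimator follows from an exact quadratic expansion, the covariance of the assignment vector, and the CLT for independent bounded variables. The covariate matrix enters the error bounds only through its rank and the residuals it defines.

We have treated the estimator of Schochet's Theorem 1, which uses the same covariates in both regressions. That paper's further results on variance estimation and on blocked and clustered designs, and its remark on differing covariate sets, are not reproved here.

## Appendix: Proofs

### A. Proof of Theorem 1

We derive an exact expression for $\hat\tau-\tau$, and from it obtain consistency and then the CLT.

#### A.1. An exact expansion

*Second moments.* We have $Ew_i=0$ and $Ew_i^2=pq$. Symmetry and $\sum_iw_i=0$ give $Ew_iw_j=-pq/(n-1)$ for $i\ne j$. Thus $E\mathbf w\mathbf w'=\kappa(\mathbf I-\mathbf 1\mathbf 1'/n)$ with $\kappa=npq/(n-1)$. For any fixed matrix $\mathbf A$ with $n$ columns, it follows that

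$$E\|\mathbf A\mathbf w\|^2\le\kappa\|\mathbf A\|_F^2,\quad\text{with equality if }\mathbf A\mathbf 1=\mathbf 0, \tag{A.1}$$

where $\|\mathbf A\|_F^2$ is the sum of the squared entries. In particular $\sigma^2=\kappa\|\mathbf a\|^2$. This is (6), because $\mathbf a=[q\mathbf R(1)+p\mathbf R(0)]/(npq)$ and $(qu+pv)^2=qu^2+pv^2-pq(u-v)^2$.

*Partialling out.* Define the random linear functional

$$L(\mathbf f)=\frac{\mathbf w'(\mathbf I-\mathbf H)\mathbf f}{npq}.$$

It vanishes on $\mathbf 1$ and on the columns of $\mathbf X$. It also vanishes on the two OLS residual vectors, since they are orthogonal to $\mathbf w$ and $\mathbf X$. Applying $L$ to the two fitted regression equations therefore gives $L(\mathbf y)=\hat\tau_{ITT}L(\mathbf w)$ and $L(\mathbf d)=\hat\pi L(\mathbf w)$. Whenever $L(\mathbf d)\neq0$, both coefficients are thus uniquely determined, $\hat\pi\ne0$, and $\hat\tau=L(\mathbf y)/L(\mathbf d)$.

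Let $r_i=R_i(T_i)$. By (1), the number $\mu=\bar Y(t)-\tau\bar D(t)$ does not depend on $t$. So (3) gives $\mathbf y-\tau\mathbf d=\pi\mathbf r+\mu\mathbf 1+\mathbf X(\boldsymbol\beta-\tau\boldsymbol\gamma)$, and hence

$$\hat\tau-\tau=\frac{L(\mathbf r)}{L(\mathbf d)/\pi}\qquad\text{whenever }L(\mathbf d)\ne0. \tag{A.2}$$

**Lemma 1.** Let $\mathbf F(1)$ and $\mathbf F(0)$ be fixed vectors. Put $f_i=F_i(T_i)$, $\Delta_i=F_i(1)-F_i(0)$, and $\mathbf m=p\mathbf F(1)+q\mathbf F(0)$. Then

$$L(\mathbf f)=\frac1n\sum_i\Delta_i+\frac{[q\mathbf F(1)+p\mathbf F(0)-\mathbf H\mathbf m]'\mathbf w}{npq}-\rho,\qquad E|\rho|\le\frac{V\max_i|\Delta_i|}{n-1}.$$

*Proof.* Checking the cases $T_i=1$ and $T_i=0$ shows that

$$w_if_i=pq\Delta_i+[qF_i(1)+pF_i(0)]\,w_i,\qquad f_i=m_i+\Delta_iw_i.$$

Use the first identity in $\mathbf w'\mathbf f$ and the second in $\mathbf w'\mathbf H\mathbf f$. This gives the expansion with $\rho=\mathbf w'\mathbf H\boldsymbol\Delta\mathbf w/(npq)$, where $\boldsymbol\Delta=\mathrm{diag}(\Delta_i)$. Now $\mathbf H=\mathbf H'\mathbf H$ and $\|\mathbf H\|_F^2=\mathrm{tr}\,\mathbf H\le V$. By Cauchy–Schwarz and (A.1),

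$$E|\mathbf w'\mathbf H\boldsymbol\Delta\mathbf w|\le\big(E\|\mathbf H\mathbf w\|^2\,E\|\mathbf H\boldsymbol\Delta\mathbf w\|^2\big)^{1/2}\le\kappa\|\mathbf H\|_F\|\mathbf H\boldsymbol\Delta\|_F\le\kappa V\max_i|\Delta_i|.$$

Dividing by $npq$ completes the proof. ∎

*The numerator.* Take $\mathbf F=\mathbf R$. By (4) and (5), the constant term is zero and the linear term is $\bar Q$. Since $n^t\le n-1$, definition (7) gives

$$E|L(\mathbf r)-\bar Q|\le V\eta\,\sigma. \tag{A.3}$$

*The denominator.* Take $\mathbf F=\mathbf D$. The constant term is $\pi$, and $|\Delta_i|\le1$. The vectors $q\mathbf D(1)+p\mathbf D(0)$ and $\mathbf m$ have entries in $[0,1]$, so the vector in square brackets has norm at most $2\sqrt n$. Applying (A.1) to the linear term gives

$$E\left|\frac{L(\mathbf d)}{\pi}-1\right|\le\frac{2}{\pi\sqrt{(n-1)pq}}+\frac{V}{\pi(n-1)}. \tag{A.4}$$

#### A.2. Proof of consistency

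By (C7), (C8), and (A.4), $L(\mathbf d)/\pi\xrightarrow{p}1$. So with probability tending to one, $\hat\tau$ is defined and (A.2) holds. By (6), (C7), and (C10), $\sigma\to0$. Then (A.3) and (C6) give $E|L(\mathbf r)|\le(1+V\eta)\sigma\to0$. Hence $\hat\tau-\tau\xrightarrow{p}0$. ∎

#### A.3. Proof of the CLT

**Lemma 2** (Erdős–Rényi; Hájek). For each $n$, let $\mathbf c$ be a fixed vector with $\mathbf 1'\mathbf c=0$ and $\mathrm{Var}(\mathbf c'\mathbf w)=1$. If $\max_i|c_i|\to0$, then $\mathbf c'\mathbf w\xrightarrow{d}N(0,1)$.

*Proof.* By (A.1), $pq\|\mathbf c\|^2=1-1/n$. Hence $npq\max_ic_i^2\ge1/2$, and so $npq\to\infty$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Generate $\mathbf T$ by treating the $n^1$ people with the smallest $U_i$. Put $B_i=\mathbb 1(U_i\le p)$ and $\delta_i=T_i-B_i$, so that

$$\mathbf c'\mathbf w=\sum_ic_i(B_i-p)+\mathbf c'\boldsymbol\delta.$$

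The sum has independent mean-zero terms, each bounded by $\max_i|c_i|$, with total variance $1-1/n$. It converges in distribution to $N(0,1)$ by Lindeberg's CLT.

One of the sets $\{i:T_i=1\}$ and $\{i:B_i=1\}$ contains the other. Therefore $\delta_1\delta_2\ge0$ and $\sum_i\delta_i^2=|\sum_iB_i-np|$, and the latter has mean at most $\sqrt{npq}$. The $\delta_i$ are exchangeable and $\sum_{i\ne j}c_ic_j=-\|\mathbf c\|^2$, so

$$E(\mathbf c'\boldsymbol\delta)^2=\|\mathbf c\|^2\big(E\delta_1^2-E\delta_1\delta_2\big)\le\frac1{pq}\cdot\frac{\sqrt{npq}}{n}=\frac1{\sqrt{npq}}\to0.$$

Slutsky's theorem finishes the proof. ∎

Take $\mathbf c=\mathbf a/\sigma$. Its entries sum to zero and are at most $\eta$ in absolute value, so (C6) and Lemma 2 give $\bar Q/\sigma\xrightarrow{d}N(0,1)$. By (A.3), $[L(\mathbf r)-\bar Q]/\sigma\xrightarrow{p}0$. Since $L(\mathbf d)/\pi\xrightarrow{p}1$, identity (A.2) and Slutsky's theorem yield $(\hat\tau-\tau)/\sigma\xrightarrow{d}N(0,1)$. This proves Theorem 1. ∎

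### B. Proof of Corollary 1

Appendix A.3 needs only that $\eta$, $V\eta$, and the right side of (A.4) tend to zero. The first two limits are assumed. The first line of the proof of Lemma 2, with $\mathbf c=\mathbf a/\sigma$, gives $npq\,\eta^2\ge1/2$. Hence $V\le V\eta\sqrt{2npq}=o(\sqrt n)$. Together with $npq\,\pi^2\to\infty$, this makes both terms in (A.4) tend to zero. ∎

### C. Proof of Proposition 1

In (8) we have $\pi=1/2$ and $\tau=0$. Also $\beta=0$, because $\mathbf x'\mathbf z=0$. Thus

$$\mathbf R(t)=2\mathbf Y(t),\qquad \mathbf a=\frac{8\varepsilon}{n}\mathbf z,\qquad \sigma^2=\frac{8\varepsilon^2}{n-1},\qquad \eta=\frac{8(1+\varepsilon)}{n\sigma}.$$

Noncompliers have outcome zero under both assignments, so (C4) is satisfied. When $\varepsilon\to0$, all variables are bounded and their second moments converge, and the conditions other than (C6) hold by inspection. Moreover, $\eta$ has exact order $1/(\varepsilon\sqrt n)$. This proves (i) and the claims about the conditions and $\eta$ in (ii).

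Let $s_i=x_i^2-1/2$, and set

$$Z_1=\sqrt{8/n}\;\mathbf z'\mathbf w,\qquad Z_2=\sqrt{8/n}\;\mathbf x'\mathbf w,\qquad Z_3=\frac{4}{\sqrt n}\,\mathbf s'\mathbf w.$$

The vectors $\mathbf z,\mathbf x,\mathbf s$ are centered and mutually orthogonal, with bounded entries. The $Z_j$ are therefore uncorrelated, and each has variance $n/(n-1)$. Lemma 2 applies to every nonzero linear combination after standardization. By the Cramér–Wold device, $(Z_1,Z_2,Z_3)\xrightarrow{d}(G_1,G_2,G_3)$.

In Lemma 1 with $\mathbf F=\mathbf R$, we have $\mathbf H=2\mathbf x\mathbf x'/n$ and $\Delta_i=4x_i$. Using $\mathbf 1'\mathbf w=0$, we obtain $\rho=32(\mathbf x'\mathbf w)(\mathbf s'\mathbf w)/n^2=\sqrt8\,Z_2Z_3/n$. Consequently

$$\frac{\bar Q}{\sigma}=\sqrt{\frac{n-1}{n}}\,Z_1,\qquad \frac{L(\mathbf r)}{\sigma}=\sqrt{\frac{n-1}{n}}\left(Z_1-\frac{Z_2Z_3}{\varepsilon\sqrt n}\right).$$

Setting $\varepsilon=n^{-1/2}$ and applying (A.2) and (A.4) proves (ii). ∎
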